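# Rounding the Base Samples: A Short Convergence Proof for Monte-Carlo Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo (MC) acquisition functions in Bayesian optimization are commonly maximized with their random base samples held fixed. The main theorem of Balandat et al. (2020) states that the resulting optimal values and optimizers converge almost surely, and that the optimizers converge exponentially fast in probability. We give a short, self-contained proof. Rounding the base sample to finitely many values bounds the error at all candidate sets at once by the errors of finitely many scalar averages. Markov's inequality then gives the rate, and the rate gives almost sure convergence. The proof uses no derivative of the model, no Gaussian concentration inequality, and no general theorem on sample average approximation. It also covers singular posterior covariances, where the original argument breaks down. The same inequality handles the Knowledge Gradient, and gives a failure probability of at most $Ke^{-\beta N^2}$ for randomized quasi-Monte Carlo samples.

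## 1 Introduction

Bayesian optimization (BO) decides where to evaluate a costly function by maximizing an expected utility under a probabilistic model. For batches of points or composite objectives, this expectation rarely has a closed form. Balandat et al. [1] proposed to draw $N$ base samples once and maximize the resulting deterministic average, an instance of sample average approximation (SAA). Their Theorem 1 is the convergence guarantee behind this method and its implementation in BoTorch.

Their proof studies a sampled utility as a function of the *candidate set*. That dependence passes through a Cholesky factor and is delicate. As a function of the *base sample*, the same utility is just a Lipschitz function composed with an affine map. In this paper, we base the uniform error bound on this second dependence. We contribute the following:

- A proof of all three conclusions of [1, Theorem 1] from one rounding inequality and a scalar tail bound, both proved here. The prior mean and covariance need only be continuous, and any covariance root may be used.
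- An example showing that the Lipschitz condition used in the original proof can fail, even for parallel Expected Improvement with a squared exponential kernel.
- Extensions to the Knowledge Gradient (KG) and to randomized quasi-Monte Carlo (RQMC) sampling. These include a rate for KG under RQMC, which was left open in [1].

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results. Proofs are in Appendix A. The first two proofs of Appendix A.3 make up the entire proof of the main theorem. The example is in Appendix B.

## 2 Background and Related Work

The usual analysis of SAA covers the decision space by a finite net and controls the integrand between net points with a random Lipschitz constant [9, 16]. The proof in [1] verifies the hypotheses of this theory. It differentiates the posterior and its Cholesky factor to obtain the Lipschitz constant, and bounds two moment generating functions by Gaussian concentration. It then invokes the strong law of large numbers and two results of Homem-de-Mello [9], one for consistency and one for the rate. The passage from pointwise to uniform convergence takes place inside those results. Later analyses of multi-objective [5] and high-dimensional-output [10] BO follow the same route, and we know of no shorter published proof.

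The ideas closest to ours come from two other lines of work. The first controls a stochastic program through a distance between probability measures, as in Römisch and Schultz [15] and Rachev and Römisch [14]. The second bounds the Wasserstein distance between a measure and its empirical version. Our Lemma 1 is a weak form of known bounds of this kind. Those are proved by Sanov-type estimates [3], by transportation inequalities and covering numbers of function classes [2], or by multiscale partitions and Poissonization [8]. Comparing measures cell by cell goes back at least to Dudley [7] (see also [6]), and our scalar tail bound is Chernoff's [4].

We claim none of these devices as new. Our observation is that MC acquisition functions fit this viewpoint once written in terms of their base samples, and that a single rounding step then gives everything the theorem needs. None of the results above is used in our proofs.

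For RQMC, [1] relies on the strong law of Owen and Rudolf [13], which Melnikov and Milz [11] also use to obtain uniform laws for risk-averse problems. We instead count points in boxes, which also yields a tail bound.

## 3 Monte-Carlo Acquisition Functions

Let $\mathbb X\subset\mathbb R^d$ be nonempty, and let $f$ be an $\mathbb R^m$-valued Gaussian process (GP) on $\mathbb X$ with prior mean $\mu_0$ and covariance $\Sigma_0$. Fix data $\mathcal D$ observed at finitely many points $\mathbf x_{\rm obs}$ with Gaussian, possibly zero, noise. The posterior is a GP with mean and covariance

$$
\mu(x)=\mu_0(x)+\Sigma_0(x,\mathbf x_{\rm obs})\,w,\qquad
\Sigma(x,x')=\Sigma_0(x,x')-\Sigma_0(x,\mathbf x_{\rm obs})\,G\,\Sigma_0(\mathbf x_{\rm obs},x'),
$$

where the vector $w$ and the matrix $G$ do not depend on $x,x'$. In particular, $\mu$ and $\Sigma$ are continuous whenever $\mu_0$ and $\Sigma_0$ are.

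For a candidate set $\mathbf x\in\mathbb X^q$, we stack the $s:=qm$ outputs into a vector $f(\mathbf x)\in\mathbb R^s$, and stack $\mu$ and $\Sigma$ accordingly. Let $L_{\mathbf x}$ be any $s\times s$ matrix with $L_{\mathbf x}L_{\mathbf x}^T=\Sigma(\mathbf x,\mathbf x)$. Given an objective $g$ and a utility $a(\cdot,\Phi)$ with fixed parameters $\Phi$, the standard reparameterization [17] is

$$
\varphi:=a(g(\cdot),\Phi),\qquad A(\mathbf x,z):=\varphi\bigl(\mu(\mathbf x)+L_{\mathbf x}z\bigr).
$$

For $\epsilon\sim\mathcal N(0,I_s)$ and base samples $\epsilon^1,\dots,\epsilon^N$, the acquisition function and its approximation are

$$
\alpha(\mathbf x):=\mathbb E[\varphi(f(\mathbf x))\mid\mathcal D]=\mathbb E\,A(\mathbf x,\epsilon),
\qquad
\hat\alpha_N(\mathbf x):=\frac1N\sum_{i=1}^N A(\mathbf x,\epsilon^i).
$$

Write $\alpha^*$ and $\hat\alpha_N^*$ for their suprema over $\mathbb X^q$. Let $\mathcal X^*$ be the set of maximizers of $\alpha$, and let $\hat{\mathbf x}_N^*$ be any maximizer of $\hat\alpha_N$. Remark 1 treats approximate maximizers, which exist even when the supremum is not attained. Unmarked norms are Euclidean norms or the corresponding operator norms.

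## 4 Sample Average Approximation via Rounding

### 4.1 General MC Acquisition Functions

**Theorem 1.** *Assume that (i) $\mathbb X$ is compact, (ii) the prior mean and covariance are continuous, and (iii) $g$ and $a(\cdot,\Phi)$ are Lipschitz. For i.i.d. $\mathcal N(0,I_s)$ base samples:*

1. *$\hat\alpha_N^*\to\alpha^*$ almost surely;*
2. *$\operatorname{dist}(\hat{\mathbf x}_N^*,\mathcal X^*)\to0$ almost surely;*
3. *for each $\delta>0$ there are $K<\infty$ and $\beta>0$ such that*
$$
\mathbb P\bigl(\operatorname{dist}(\hat{\mathbf x}_N^*,\mathcal X^*)>\delta\bigr)\le Ke^{-\beta N}\qquad\text{for all }N\ge1.
$$

This contains [1, Theorem 1], whose condition (ii) asks for continuous differentiability. The formal version in [1] also attaches moment generating function conditions to the third conclusion. We need neither assume nor verify them.

The idea is as follows. However $L_{\mathbf x}$ varies with $\mathbf x$, its norm is bounded, so the functions $A(\mathbf x,\cdot)$ share one Lipschitz constant. Rounding the base samples therefore changes all the averages $\hat\alpha_N(\mathbf x)$ by at most a fixed multiple of the mean rounding error. After rounding, these averages depend on the sample only through the frequencies of finitely many values. Neither the rounding error nor the frequencies involve $\mathbf x$.

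### 4.2 The Knowledge Gradient

Only two properties of $A$ enter the proof: a common Lipschitz constant in $z$, and continuity of its expectation in $\mathbf x$. A maximum of functions with a common Lipschitz constant has that constant too, which lets us treat look-ahead.

Let $S_{\mathbf x}$ be the posterior covariance of the noisy observations at $\mathbf x$, and let $R_{\mathbf x}$ be a square matrix with $R_{\mathbf x}R_{\mathbf x}^T=S_{\mathbf x}$. We assume that $S_{\mathbf x}$ is invertible and continuous in $\mathbf x$, as the KG proof in [1] does implicitly. Independent noise with a positive, continuous variance suffices.

After observing $\mu(\mathbf x)+R_{\mathbf x}z$, the posterior mean at $x'$ becomes $\mu(x')+B_{x',\mathbf x}z$, where $B_{x',\mathbf x}:=\Sigma(x',\mathbf x)S_{\mathbf x}^{-1}R_{\mathbf x}$. For affine $g:\mathbb R^m\to\mathbb R$, KG and its approximation are the expectation and the sample average of

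$$
A_{\rm KG}(\mathbf x,z):=\max_{x'\in\mathbb X}g\bigl(\mu(x')+B_{x',\mathbf x}z\bigr)-\max_{x'\in\mathbb X}g(\mu(x')).
$$

**Theorem 2** (cf. [1, Theorem 2]). *In this setting, assume conditions (i) and (ii) of Theorem 1. For i.i.d. $\mathcal N(0,I_s)$ base samples, all three conclusions of Theorem 1 hold with $A_{\rm KG}$ in place of $A$.*

Appendix A.2 gives the RQMC versions of both theorems.

## 5 Discussion and Outlook

The convergence of SAA for MC acquisition functions requires no regularity of the sampled surfaces in the candidate set. Bounded posterior variances give uniform convergence, and continuity of the exact acquisition function turns this into convergence of optimizers. Smoothness matters for finding a maximizer numerically, but not for these guarantees.

Like [1], we assert only that $K$ and $\beta$ exist. The constants from our proof are poor when $qm$ is large, because the number of rounded values grows at least exponentially in $qm$. They should not be used to choose $N$ in practice. Useful finite-sample constants, particularly for RQMC, would require a finer analysis.

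### Broader Impact

This work concerns the justification of an existing method and introduces no new algorithm. It may make the guarantees of that method easier to check and to teach.

---

# Appendix

## A Additional Results and Proofs

### A.1 A Uniform Bound for Lipschitz Functions

For $F:\mathbb R^s\to\mathbb R$, write $PF:=\mathbb E F(\epsilon)$ and $P_NF:=\frac1N\sum_{i\le N}F(\epsilon^i)$. Define

$$
W_N:=\sup\bigl\{|P_NF-PF|\;:\;F\text{ is 1-Lipschitz}\bigr\}.
$$

This is the 1-Wasserstein distance between the empirical and Gaussian laws, but we use only the displayed definition. It is a Lipschitz function of the base samples, hence a random variable.

**Lemma 1.** *For i.i.d. $\mathcal N(0,I_s)$ base samples and each $\eta>0$, there are $K<\infty$ and $\beta>0$ such that $\mathbb P(W_N>\eta)\le Ke^{-\beta N}$ for all $N\ge1$.*

### A.2 Randomized Quasi-Monte Carlo Base Samples

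An *elementary interval* in base $b\ge2$ is a box $\prod_{j=1}^p[c_jb^{-l_j},(c_j+1)b^{-l_j})\subset[0,1)^p$ with integers $c_j,l_j\ge0$. A sequence $u^1,u^2,\dots$ is a *$(t,p)$-sequence in base $b$* if the following holds for every $l\ge0$: when the sequence is cut into consecutive blocks of length $b^{t+l}$, each block has exactly $b^t$ points in each elementary interval of volume $b^{-l}$.

We use one published fact. After a nested uniform scramble, a $(t,p)$-sequence is almost surely still a $(t,p)$-sequence, and each of its points is uniform on $[0,1)^p$ ([12]; see also [13, Section 3]).

By *RQMC base samples* we mean $\epsilon^i=T(u^i)$, where $(u^i)$ is such a scrambled sequence and $T$ is either of the transforms considered in [1]:

- the coordinatewise inverse normal CDF, with $p=s$;
- the Box–Muller map $(u_1,u_2)\mapsto\sqrt{-2\log u_1}\,(\cos2\pi u_2,\sin2\pi u_2)$ applied to pairs of coordinates, with $p=2\lceil s/2\rceil$ and the last output dropped if $s$ is odd.

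**Lemma 1(q).** *For RQMC base samples, Lemma 1 holds with the bound $Ke^{-\beta N^2}$.*

**Theorem 3.** *For RQMC base samples, Theorems 1 and 2 hold, and the bound in the third conclusion improves to $Ke^{-\beta N^2}$.*

Restricting to sample sizes $N_i\to\infty$ gives Theorems 1(q) and 2(q) of [1], together with the rate that is missing from the latter.

### A.3 Proofs

**Proof of Lemma 1.** For an integer $k\ge1$, define $Q:\mathbb R^s\to\mathbb R^s$ as follows. On $[-k,k]^s$, round each coordinate toward zero to a multiple of $1/k$. Elsewhere, set $Q=0$. Let $z_1,\dots,z_J$ be the nonzero values of $Q$, and put

$$
h_0(z):=\|z-Q(z)\|,\qquad h_j(z):=\|z_j\|\,\mathbf 1\{Q(z)=z_j\}\quad(1\le j\le J).
$$

All these functions lie between $0$ and $\|z\|$. As $k\to\infty$ we have $h_0\to0$ pointwise, so by dominated convergence we may fix $k$ with $Ph_0\le\eta/4$.

Let $F$ be 1-Lipschitz. Subtracting a constant does not change $P_NF-PF$, so assume $F(0)=0$. Then $|F-F\circ Q|\le h_0$. Moreover, $F\circ Q$ is a linear combination of $h_1,\dots,h_J$ with coefficients $F(z_j)/\|z_j\|\in[-1,1]$. Taking the supremum over $F$ gives

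$$
W_N\;\le\;Ph_0+P_Nh_0+\sum_{j=1}^J|P_Nh_j-Ph_j|
\;\le\;2Ph_0+\sum_{j=0}^J|P_Nh_j-Ph_j|. \tag{A.1}
$$

So $W_N>\eta$ forces $|P_Nh_j-Ph_j|>\tau:=\eta/(2J+2)$ for some $j$. Equivalently, $P_NY>0$ for one of the $2J+2$ functions $Y=\pm(h_j-Ph_j)-\tau$.

Each such $Y$ grows at most linearly, so $\lambda\mapsto Pe^{\lambda Y}$ is finite and differentiable. At $\lambda=0$ it has value $1$ and derivative $-\tau<0$. We can therefore choose $\lambda,\beta>0$ with $Pe^{\lambda Y}\le e^{-\beta}$ for all these finitely many $Y$. Markov's inequality and independence give

$$
\mathbb P(W_N>\eta)\le\sum_Y\mathbb E\,e^{\lambda\sum_{i\le N}Y(\epsilon^i)}\le(2J+2)\,e^{-\beta N}.\qquad\blacksquare
$$

**Proof of Theorem 1.** Let $c$ be a Lipschitz constant of $\varphi$. We have $\|L_{\mathbf x}\|^2\le\operatorname{tr}\Sigma(\mathbf x,\mathbf x)$, and the right side is bounded on the compact set $\mathbb X^q$. Hence the functions $A(\mathbf x,\cdot)$ have a common Lipschitz constant $C>0$, and $|\hat\alpha_N(\mathbf x)-\alpha(\mathbf x)|\le CW_N$ for every $\mathbf x$. It follows that

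$$
|\hat\alpha_N^*-\alpha^*|\le CW_N,\qquad \alpha^*-\alpha(\hat{\mathbf x}_N^*)\le2CW_N. \tag{A.2}
$$

The function $\alpha$ is continuous. Indeed,

$$
\begin{aligned}
|\alpha(\mathbf x)-\alpha(\mathbf y)|^2
&\le c^2\,\mathbb E\bigl[\|f(\mathbf x)-f(\mathbf y)\|^2\mid\mathcal D\bigr]\\
&=c^2\|\mu(\mathbf x)-\mu(\mathbf y)\|^2+c^2\operatorname{tr}\bigl(\Sigma(\mathbf x,\mathbf x)-2\Sigma(\mathbf x,\mathbf y)+\Sigma(\mathbf y,\mathbf y)\bigr),
\end{aligned}
$$

which tends to $0$ as $\mathbf y\to\mathbf x$. Thus $\mathcal X^*$ is nonempty, and for each $\delta>0$ there is $\gamma>0$ such that $\alpha<\alpha^*-\gamma$ on the compact set $\{\mathbf x\in\mathbb X^q:\operatorname{dist}(\mathbf x,\mathcal X^*)\ge\delta\}$. By (A.2),

$$
\operatorname{dist}(\hat{\mathbf x}_N^*,\mathcal X^*)>\delta\quad\Longrightarrow\quad W_N>\gamma/(2C). \tag{A.3}
$$

Lemma 1 now gives the third conclusion. Its bounds are summable in $N$, so the Borel–Cantelli lemma gives $W_N\to0$ almost surely. The first two conclusions follow from (A.2) and (A.3). $\blacksquare$

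This completes the proof of the main theorem. The rest of the appendix concerns extensions and the example.

**Remark 1.** Implication (A.3) holds for all maximizers simultaneously, so the way one is selected is irrelevant. For a nonmeasurable selection, read $\mathbb P$ as outer probability. Exact maximization is also unnecessary. Suppose that $\hat\alpha_N(\hat{\mathbf x}_N^*)\ge\hat\alpha_N^*-r_N$ for deterministic $r_N\to0$. The second bound in (A.2) then gains the term $r_N$, and (A.3) holds with $\gamma/(4C)$ once $r_N\le\gamma/2$. Enlarging $K$ accounts for the finitely many other $N$.

**Proof of Theorem 2.** We check the two properties used in the preceding proof. First,

$$
B_{x',\mathbf x}B_{x',\mathbf x}^T=\Sigma(x',\mathbf x)S_{\mathbf x}^{-1}\Sigma(\mathbf x,x')\preceq\Sigma(x',x'),
$$

since the difference is a conditional covariance. The matrices $B_{x',\mathbf x}$ are therefore uniformly bounded, and the functions $A_{\rm KG}(\mathbf x,\cdot)$ have a common Lipschitz constant.

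Second, two choices of $R_{\mathbf x}$ differ by an orthogonal factor on the right, so $\mathbb E A_{\rm KG}(\mathbf x,\epsilon)$ does not depend on the choice. To prove that it is continuous, take the symmetric root $R_{\mathbf x}=S_{\mathbf x}^{1/2}$. Then $B_{x',\mathbf x}$ is continuous on the compact set $\mathbb X\times\mathbb X^q$. Hence $A_{\rm KG}(\mathbf x,z)$ is continuous in $\mathbf x$ and bounded in absolute value by a constant times $1+\|z\|$. Dominated convergence gives continuity of the expectation.

Thus (A.2) and (A.3) hold for KG, and we conclude as before. $\blacksquare$

**Proof of Lemma 1(q).** Inequality (A.1) holds for any base samples and any $k$. We bound the terms of its middle expression. Splitting the first $N$ points into complete blocks and one partial block shows that, almost surely, for all $N$ and all elementary intervals $I$,

$$
\Bigl|\tfrac1N\#\{i\le N:u^i\in I\}-\operatorname{vol}(I)\Bigr|\le b^t/N. \tag{A.4}
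$$

*The rounding error.* Let $v>0$. For either transform, $\|T(u)\|_\infty>v$ implies that some coordinate of $u$ is at distance less than $e^{-v^2/2}$ from $0$ or $1$. Such points are covered by $2p$ elementary intervals, each of volume at most $be^{-v^2/2}$. By (A.4),

$$
\tfrac1N\#\{i\le N:\|\epsilon^i\|_\infty>v\}\le2p\bigl(be^{-v^2/2}+b^t/N\bigr).
$$

The left side vanishes for $v\ge M_N:=\max_{i\le N}\|\epsilon^i\|_\infty$. Also,

$$
h_0(z)\le\sqrt s/k+2\sqrt s\,(\|z\|_\infty-k/2)_+.
$$

Integrating the counting bound over $v>k/2$ therefore gives

$$
P_Nh_0\le\theta_k+4p\sqrt s\,b^t\,\frac{M_N}{N},\qquad
\theta_k:=\frac{\sqrt s}{k}+4pb\sqrt s\int_{k/2}^\infty e^{-v^2/2}\,dv.
$$

Both $Ph_0$ and $\theta_k$ tend to $0$ as $k\to\infty$. Fix $k$ with $Ph_0+\theta_k\le\eta/3$.

*The frequencies.* For $j\ge1$, the set $\{Q=z_j\}$ is a box. The map $T$ is continuous on the open cube and sends the uniform law to $\mathcal N(0,I_s)$, so the preimage of this box has a boundary of volume zero. The preimage can thus be squeezed between two finite disjoint unions of elementary intervals whose volumes are arbitrarily close. By (A.4), there is a deterministic $N_0$ such that, almost surely,

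$$
\sum_{j=1}^J|P_Nh_j-Ph_j|\le\eta/3\qquad\text{for all }N\ge N_0.
$$

*The tail bound.* For $N\ge N_0$, inequality (A.1) now shows that, outside a null set, $W_N>\eta$ forces $M_N>\kappa N$, where $\kappa:=\eta/(12p\sqrt s\,b^t)$. Every coordinate of every $\epsilon^i$ is standard normal. A union bound, which needs no independence, gives

$$
\mathbb P(W_N>\eta)\le2sN\,e^{-\kappa^2N^2/2}.
$$

Take $\beta=\kappa^2/4$, and choose $K$ large enough to absorb the factor $2sN$ and the cases $N<N_0$. $\blacksquare$

**Proof of Theorem 3.** Statements (A.2) and (A.3) hold for arbitrary base samples, for both $A$ and $A_{\rm KG}$. Use Lemma 1(q) in place of Lemma 1. $\blacksquare$

## B Illustration of a Discontinuous Sampled Utility

Proposition 1 of [1] asserts that, with Cholesky roots, $A(\cdot,z)$ is Lipschitz on $\mathbb X^q$ for almost every $z$. Its proof uses differentiability of the Cholesky map, which holds at positive definite matrices. However, $\Sigma(\mathbf x,\mathbf x)$ is singular whenever two points of the batch coincide, and the assertion can fail there.

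Take $\mathbb X=[-1,1]$, $m=1$, $q=3$, no observations, zero mean, and $\Sigma(x,y)=e^{-(x-y)^2/2}$. Let $\varphi(\xi)=\max\{0,\xi_1,\xi_2,\xi_3\}$, the utility of parallel Expected Improvement over the value $0$. For $\mathbf x_h=(0,h,1)$ with small $h\ne0$, the Cholesky factor satisfies

$$
(L_{\mathbf x_h})_{32}=\frac{e^{-(1+h^2)/2}\,(e^h-1)}{\sqrt{1-e^{-h^2}}},
\qquad
\lim_{h\to0^\pm}L_{\mathbf x_h}=
\begin{pmatrix}
1&0&0\\
1&0&0\\
e^{-1/2}&\pm e^{-1/2}&\sqrt{1-2/e}
\end{pmatrix}.
$$

Apply either limiting matrix to a vector $z$ in a small neighborhood of $(0,1,2)$. Since $2\sqrt{1-2/e}>e^{-1/2}$, the third coordinate of the result is positive and exceeds the other two. The one-sided limits of $A(\mathbf x_h,z)$ at $h=0$ therefore differ by $2e^{-1/2}z_2\ne0$.

So $A(\cdot,\epsilon)$ is discontinuous with positive probability, whichever root is assigned at $h=0$. The example satisfies the hypotheses of [1, Theorem 1], but not the Lipschitz condition through which that theorem was proved. The proof in Appendix A.3 applies to it unchanged.
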